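# Order Is Not Enough! The Price of Fair Reviewer Assignment with Metric Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what fairness costs when papers and reviewers lie in a metric space and affinity is one minus distance. Each paper needs $k$ reviewers, there are no conflicts of interest, and the cost of an assignment is its total distance.

When each reviewer takes at most one paper, we show that the best balanced picking sequence has worst-case ratio exactly $k$ to the minimum cost. This holds even if the order is re-optimized in every round, and even if a cheapest assignment is already envy-free up to one item (EF1). In the same setting, we give a polynomial-time algorithm that is $(1+\varepsilon)$-EF1 with respect to distances and has ratio $O(1/\varepsilon)$, independent of $k$ and of the number of papers.

For arbitrary reviewer loads, we show that randomly permuting the panels of a cheapest assignment can remove all envy in expectation, at ratio at most $2+\sqrt2$. No ratio below $3$ can be guaranteed for such lotteries. We leave open whether exact EF1 has a constant price.

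## 1. Introduction

A conference's decisions depend on who reads its submissions. Large venues choose these readers automatically, starting from an affinity score for each paper and reviewer (Charlin & Zemel, 2013). An assignment with the highest total affinity can serve some papers badly, so organizers also ask for fairness.

Payan and Zick (2022) proposed envy-freeness up to one reviewer (EF1) as the criterion, and picking sequences as the means. Papers take turns choosing reviewers, and the order of turns is optimized for welfare. Their welfare guarantee compares the computed order with the best order. It does not compare the best order with the best assignment.

For arbitrary affinities, fairness can be very expensive. However, affinities are meant to measure similarity, and many similarity measures equal one minus a metric. Examples include angular similarity of embeddings, overlap of topic distributions, and Jaccard similarity of keyword sets. The welfare lost relative to perfect matches is then the total distance between papers and their reviewers.

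Geometry alone does not make picking efficient. On a line, place two reviewers at $0$, a paper $p_1$ at $0.5$, and a paper $p_2$ with two more reviewers at $0.95$. Each paper needs two reviewers. Giving $p_1$ the reviewers at $0$ costs $1$ and is EF1. Under either round-robin order, $p_1$ first takes a reviewer at $0.95$ for a small gain, and $p_2$ must later cross the whole line. The cost is $1.9$.

This leads to our question: *when affinities come from a metric, how much does fairness cost, and how much of that cost can a good order avoid?*

### 1.1 Our Contributions

Throughout, papers have a common demand $k$ and no conflicts of interest. We write $\mathrm{OPT}$ for the minimum total distance of an assignment. The first two results assume unit loads, meaning that each reviewer takes at most one paper.

We first determine the limit of optimizing orders. A picking sequence with one turn per paper in each round, costing at most $k\cdot\mathrm{OPT}$, can be found in polynomial time (Theorem 3.1). On some tree metrics, every such sequence costs arbitrarily close to $k\cdot\mathrm{OPT}$, although a cheapest assignment is EF1 (Theorem 3.2).

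Almost all of this loss occurs in the last rounds. Our algorithm, Anchored Matching, replaces those rounds with one weighted matching. It is $(1+\varepsilon)$-EF1 in distance and costs at most $\min\{k,88/\varepsilon\}\cdot\mathrm{OPT}$ (Theorem 4.1). Thus any fixed relaxation of the criterion removes the dependence on $k$.

Finally, for arbitrary loads, we construct a lottery that is exactly envy-free in expectation and costs at most $(2+\sqrt2)\,\mathrm{OPT}$ (Theorem 5.1). The constant cannot be reduced below $3$ (Proposition 5.1). For $k=1$, this places the price of envy-free random assignment in metric matching between $3$ and $3.42$. To our knowledge, no constant upper bound was known even in that case.

### 1.2 Related Work

Kobren et al. (2019) and Stelmakh et al. (2019) protect the worst-served paper, and Jecmen et al. (2020) randomize assignments to deter manipulation. The price of fairness has been studied for goods and chores without geometric assumptions (Caragiannis et al., 2012; Bei et al., 2021; Sun et al., 2021).

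The closest work concerns metric matching with one item per agent. Caragiannis et al. (2016) show that serial dictatorship has ratio $2^n-1$, and that a random order has a ratio between a fixed power of $n$ and $n$. Anari et al. (2023) prove a lower bound of $\Omega(\log n)$ for every rule that sees only rankings. This includes the envy-free probabilistic serial rule of Bogomolnaia and Moulin (2001). Charikar et al. (2026) obtain sublinear distortion from rankings, and Hastings and Ramakrishnan (2025) study fairness objectives in that model. These works measure the cost of limited information or of truthfulness. We know the distances, and measure the cost of removing envy.

We borrow several tools:

- Iterated matching appears in Brustle et al. (2020).
- Our analysis of it adapts the residual-cost analysis of random serial dictatorship and its truncation (Caragiannis et al., 2016; Anari et al., 2023).
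- Our anchors resemble the projections of Anshelevich and Zhu (2021).
- Matching to weighted positions comes from scheduling (Horn, 1973). Lian et al. (2018) use rank-dependent weights in paper assignment.
- Like Hylland and Zeckhauser (1979), we obtain envy-freeness from an equilibrium in which all agents face the same options. Our options are determined by optimal transport rather than by prices.

## 2. Preliminaries

There is a set $P$ of $n$ papers and a set $R$ of reviewers. They lie in a metric space with distances $d\le1$, and several may share a point. The affinity of reviewer $r$ for paper $p$ is $v_p(r)=1-d(p,r)$. Both $v_p(S)$ and $d(p,S)$ denote sums over $r\in S$. We write $S+r$ and $S-r$ for adding and deleting an element. Examples with distances above $1$ are to be divided by their diameter.

An *assignment* $A$ gives each paper a *panel* $A_p$ of $k$ distinct reviewers, with reviewer $r$ on between $l_r$ and $u_r$ panels. We assume that an assignment exists. *Unit loads* means $l_r=0$ and $u_r=1$ for all $r$. The cost of $A$ is
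$$\mathrm{cost}(A)=\sum_p d(p,A_p)=nk-\sum_p v_p(A_p),$$
and $\mathrm{OPT}$ is its minimum. Cheapest assignments are exactly those of maximum welfare, but all our ratios refer to cost.

An assignment is *EF1* if for all $p\ne q$ some $f\in A_q$ satisfies $v_p(A_p)\ge v_p(A_q-f)$. This condition becomes vacuous when all distances are scaled down, so we use a scale-free version that deletes one reviewer from each panel, as in Shoshan et al. (2023). We call $A$ *$(1+\varepsilon)$-EF1 in distance* if for all $p\ne q$ there are $g\in A_p$ and $f\in A_q$ with
$$d(p,A_p-g)\le(1+\varepsilon)\,d(p,A_q-f).$$
This implies $v_p(A_p)\ge v_p(A_q-f)-\varepsilon\,d(p,A_q-f)$. When $\varepsilon=0$ we say *EF1 in distance*, which therefore implies EF1.

A lottery over assignments is *envy-free* if $\mathbb E\,d(p,A_p)\le\mathbb E\,d(p,A_q)$ for all $p,q$. This is the same as envy-freeness in expected affinity.

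A *balanced picking sequence* has $k$ rounds. In each round the papers, in some order, each take a nearest remaining reviewer. The orders and the tie-breaking may be chosen with full knowledge of the instance. Among picking sequences, those with one turn per round are exactly the ones that guarantee EF1 (see Celine et al., 2025). With unit loads, they include the algorithms `RRR`, `GRRR` and `FairSequence` of Payan and Zick.

Without the triangle inequality, no bounded ratio is possible. Let $k\ge2$, and take two papers and $2k$ reviewers with unit loads. Half the reviewers cost $0$ to both papers. The others cost a small $\eta>0$ to $p_1$ and $1$ to $p_2$, so $\mathrm{OPT}=k\eta$. Every assignment that is $(1+\varepsilon)$-EF1 in distance gives $p_2$ a reviewer of cost $1$. Every envy-free lottery gives it at least $k/2$ of them in expectation.

## 3. The Price of Picking Sequences

We assume unit loads in this section and the next. Algorithm 1 uses a cheapest matching in each round. Its parameter $s$ allows us to stop early.

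> **Algorithm 1: Iterated Matching, with $s$ rounds omitted**
>
> 1. Set $R_k\gets R$ and $F_p\gets\emptyset$ for all $p$.
> 2. For $j=k,k-1,\dots,s+1$:
>    - Find a cheapest matching $M_j$ of all papers into $R_j$.
>    - Add $M_j(p)$ to $F_p$ for each $p$.
>    - Let $R_{j-1}$ be the unmatched reviewers of $R_j$.
> 3. Return $F$ and $R_s$.

Since $M_j$ is cheapest,
$$d(p,M_j(p))\le d(p,r)\qquad\text{for all }p\in P,\ r\in R_{j-1}.\tag{1}$$
Let $\mathrm{OPT}_j$ be the minimum cost of giving each paper $j$ reviewers from $R_j$.

**Lemma 3.1.** *With unit loads and $0\le s\le k$, Algorithm 1 satisfies*
$$\mathrm{OPT}_s\le\frac{k+1}{s+1}\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{cost}(F)\le\frac{k-s}{s+1}\,\mathrm{OPT}.$$

*Proof.* Let $B$ attain $\mathrm{OPT}_j$. It splits into $j$ matchings, so $\mathrm{cost}(M_j)\le\mathrm{OPT}_j/j$.

We turn $B$ into a solution for $R_{j-1}$ by processing each paper $p$ once. Let $r=M_j(p)$.

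- If $r\in B_p$, delete it.
- If $r$ is unused, delete any reviewer from $B_p$.
- If $r\in B_q$ with $q\ne p$, delete $r$ and move any $r'\in B_p$ to $B_q$.

Each step shrinks $B_p$ by one, preserves the other panel sizes, and leaves $r$ permanently unused. It raises the cost by at most $d(p,r)$, because $d(q,r')\le d(q,r)+d(p,r)+d(p,r')$. Hence
$$\mathrm{OPT}_{j-1}\le\mathrm{OPT}_j+\mathrm{cost}(M_j)\le\frac{j+1}{j}\,\mathrm{OPT}_j.$$
By induction, $\mathrm{OPT}_j\le\frac{k+1}{j+1}\mathrm{OPT}$. Therefore
$$\mathrm{cost}(F)\le\sum_{j=s+1}^k\frac{k+1}{j(j+1)}\,\mathrm{OPT}=\frac{k-s}{s+1}\,\mathrm{OPT}.\qquad\square$$

**Theorem 3.1.** *With unit loads, a balanced picking sequence of cost at most $k\cdot\mathrm{OPT}$ can be found in polynomial time. Its outcome is EF1 in distance.*

*Proof.* Run Algorithm 1 with $s=0$. Lemma 3.1 gives the cost bound. For fairness, delete the last reviewer of $p$ and the first reviewer of $q$, and sum $d(p,M_j(p))\le d(p,M_{j-1}(q))$ over $j\ge2$.

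The orders come from a standard argument. For each $M_j$, draw an arc from $p$ to $q$ if $p$ strictly prefers $M_j(q)$ to $M_j(p)$. A cycle would yield a cheaper matching, so we can order the papers with each one after all those it points to. By this ordering and (1), $M_j(p)$ is a nearest remaining reviewer at the turn of $p$. $\square$

Lemma 3.1 allows every pick to move a paper directly away from the spare reviewers. We now show that a tree can force this in all rounds but the last.

**Theorem 3.2.** *For every $k\ge2$ and $\delta>0$, there is an instance with unit loads in a tree metric on which every balanced picking sequence costs at least $(k-\delta)\,\mathrm{OPT}$, with $\mathrm{OPT}>0$, while a cheapest assignment is EF1.*

*Proof.* Fix a small $\eta\in(0,1/3)$ and numbers
$$1-\tfrac32\eta<\rho_1<\dots<\rho_{k-1}<1-\eta.$$
In particular, $\rho_1>1/2$.

*The instance.* The nodes are the sets $S\subseteq\{1,\dots,k-1\}$ and one further node $\star$. Let $\tau(S)=\max S$, with $\tau(\emptyset)=0$. The children of $S$ are the sets $S+t$ with $t>\tau(S)$.

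Join $\star$ to $\emptyset$ by an edge of length $1$. Writing $D_S$ for the distance from $S$ to $\star$, give the edge from $S$ to its child $S+t$ length $\rho_tD_S$. Thus $D_S=\prod_{t\in S}(1+\rho_t)$.

Node $S$ holds
$$n_S=\frac{(k-1)!}{\prod_{t\in S}(k-t)}$$
papers, which is an integer. Each $S\ne\emptyset$ holds $kn_S$ reviewers, and $\emptyset$ holds none. Node $\star$ holds $kn_\emptyset=k!$ reviewers and no papers.

*The optimum.* Every reviewer must be used, so $\mathrm{OPT}\ge k!$. Equality holds when the papers at $\emptyset$ use $\star$ and all other papers use their own nodes. In this assignment only the papers at $\emptyset$ have envy. After scaling by $\sigma=1/\text{diameter}<2/3$, they value their own panels at $k(1-\sigma)$. They value any $k-1$ reviewers at no more than $(k-1)(1-\rho_1\sigma)$. The assignment is therefore EF1 for small $\eta$.

*The picks are forced.* We claim that at the start of round $t$, node $\star$ is untouched, and each $S\ne\emptyset$ has

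- no reviewers left if $\tau(S)<t$, and
- exactly $(k-t+1)n_S$ reviewers left if $\tau(S)\ge t$.

This holds for $t=1$. Suppose that it holds for some $t\le k-1$. Papers at a node with $\tau(S)\ge t$ strictly prefer their own node. For papers at a node with $\tau(S)<t$, we show that $S+t$, at distance $\rho_tD_S$, is the unique nearest node with reviewers.

- Node $\star$ is at distance $D_S$.
- Any other child with reviewers is $S+t'$ with $t'>t$, at distance $\rho_{t'}D_S$.
- Deeper descendants are at distance at least $2\rho_1D_S>D_S$.
- The node $S$ and its ancestors up to $\emptyset$ have no reviewers.
- Any other node is reached by climbing to a proper ancestor $U$ and descending at least one edge. Since $D_U\le\frac23D_S$, its distance is at least $D_S-(1-\rho_1)D_U>(1-\eta)D_S>\rho_tD_S$.

The demand for $S+t$ in this round is thus $n_S+n_{S+t}=(k-t+1)n_{S+t}$, which equals its supply. A node with $\tau>t$ is demanded only by its own papers. Every paper therefore gets its first choice of node, whatever the order, and the claim holds for $t+1$. In round $k$, only $\star$ has reviewers.

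*The cost.* As $\eta\to0$, the cost of round $t\in\{1,\dots,k\}$ tends to
$$\sum_{S\subseteq\{1,\dots,t-1\}}n_S2^{|S|}=(k-1)!\prod_{i=1}^{t-1}\Big(1+\frac2{k-i}\Big)=\frac{(k+1)!}{(k-t+1)(k-t+2)}.$$
These terms sum to $(k+1)!\cdot\frac{k}{k+1}=k\cdot k!=k\cdot\mathrm{OPT}$. $\square$

Since the bound holds for every sequence, randomizing the orders does not help.

## 4. Anchored Matching: Nearly EF1 Assignments at a Constant Price

By Lemma 3.1, picking is cheap if we omit the last $s\approx\varepsilon k$ rounds. We must then fill the remaining places without creating much envy. A cheapest completion will not do, since it can give very different panels to neighboring papers.

We use two ideas. First, each paper gets $s$ slots with decreasing weights, so that a cheapest weighted matching balances the panels of nearby papers. Second, each paper is represented by an *anchor* close to the reviewers it already holds. If $p$ likes the reviewers held by $q$, then $p$ is close to the anchor of $q$, even when it is far from $q$ itself.

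> **Algorithm 2: Anchored Matching, for $2\le s\le k-2$**
>
> 1. Run Algorithm 1 to obtain $F$ and $R_s$.
> 2. For each paper $p$, let $f_p=M_k(p)$ be its first reviewer. Choose an anchor $z_p\in P$ minimizing $d(z_p,F_p-f_p)$.
> 3. Create slots $(p,j)$ for $1\le j\le s$, with weights $w_j=2-\frac{j-1}{s-1}$.
> 4. Find a cheapest matching of all slots into $R_s$, where placing $r$ in slot $(p,j)$ costs $w_j\,d(z_p,r)$.
> 5. Let $B_p$ be the reviewers in the slots of $p$. Return $A_p=F_p\cup B_p$.

**Lemma 4.1.** *In Algorithm 2, let $p\ne q$, let $g$ occupy slot $(p,s)$, and let $h$ occupy slot $(q,1)$. Then*
$$d(z_p,B_p-g)\le d(z_q,B_q-h)+3(s-1)\,d(z_p,z_q).$$

*Proof.* Move $h$ to slot $(p,1)$ and $g$ to slot $(q,s)$. Shift the other reviewers of $p$ one slot later, and the other reviewers of $q$ one slot earlier.

Reviewers $h$ and $g$ keep their weights, which are $2$ and $1$. Their combined cost therefore rises by at most $3d(z_p,z_q)$. Each reviewer in $B_p-g$ loses weight $1/(s-1)$, and each reviewer in $B_q-h$ gains that weight. Since the matching was cheapest,
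$$0\le3d(z_p,z_q)+\frac{d(z_q,B_q-h)-d(z_p,B_p-g)}{s-1}.\qquad\square$$

**Theorem 4.1.** *With unit loads and any $\varepsilon\in(0,1]$, an assignment that is $(1+\varepsilon)$-EF1 in distance and costs at most $\min\{k,88/\varepsilon\}\cdot\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* If $k\le88/\varepsilon$, apply Theorem 3.1. Otherwise run Algorithm 2 with
$$s=1+\Big\lfloor\frac{\varepsilon(k-2)}{25}\Big\rfloor.$$
This takes at most $k$ matching computations. We have $s\ge2$ and $k-s-1\ge\frac{24}{25}(k-2)$, so
$$\mu:=\frac{8(s-1)}{k-s-1}\le\frac\varepsilon3.$$

For any papers $p$ and $q$, possibly equal, sum the triangle inequality over $F_q-f_q$. By the choice of $z_q$,
$$(k-s-1)\,d(p,z_q)\le d(p,F_q-f_q)+d(z_q,F_q-f_q)\le2\,d(p,F_q-f_q).\tag{2}$$

*Fairness.* Fix $p\ne q$, and take $g$ and $h$ as in Lemma 4.1. Put $U=d(p,A_p-g)$ and $V=d(p,A_q-f_q)$.

Compare each reviewer in $F_p$ with the next reviewer of $q$, and compare the last one with $h\in R_s$. By (1),
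$$d(p,F_p)\le d(p,F_q-f_q)+d(p,h).\tag{3}$$
In Lemma 4.1, replace both anchors by $p$ using the triangle inequality. Then apply (2), noting that $F_p-f_p\subseteq A_p-g$ and $F_q-f_q\subseteq A_q-f_q$. This gives
$$\begin{aligned}d(p,B_p-g)&\le d(p,B_q-h)+4(s-1)\big(d(p,z_p)+d(p,z_q)\big)\\&\le d(p,B_q-h)+\mu(U+V).\end{aligned}\tag{4}$$
Adding (3) and (4) yields $U\le V+\mu(U+V)$. Hence
$$U\le\frac{1+\mu}{1-\mu}\,V\le\frac{3+\varepsilon}{3-\varepsilon}\,V\le(1+\varepsilon)V.$$

*Cost.* Let $\Delta=s\sum_pd(p,z_p)$. By (2) and $s\le2(s-1)$,
$$\Delta\le\frac{2s}{k-s-1}\,\mathrm{cost}(F)\le\frac\mu2\,\mathrm{cost}(F)\le\frac16\,\mathrm{cost}(F).$$
A completion attaining $\mathrm{OPT}_s$ has total distance at most $\mathrm{OPT}_s+\Delta$ from the anchors. All slot weights lie in $[1,2]$, so $\sum_pd(z_p,B_p)\le2(\mathrm{OPT}_s+\Delta)$. Returning from anchors to papers adds at most $\Delta$. By Lemma 3.1,
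$$\mathrm{cost}(A)\le\mathrm{cost}(F)+2\,\mathrm{OPT}_s+3\Delta\le\frac72\cdot\frac{k+1}{s+1}\,\mathrm{OPT}.$$
Finally, $s+1\ge1+\varepsilon(k-2)/25\ge\varepsilon(k+1)/25$, so the ratio is at most $87.5/\varepsilon$. $\square$

We have not optimized the constant. For small $k$, Theorem 3.1 gives the better bound.

## 5. Envy-Free Lotteries and General Reviewer Loads

We now allow arbitrary loads. Start from any assignment $O$, and permute its panels among the papers. This preserves every reviewer's load and the distinctness of each panel. It also preserves any rule that depends only on who sits on a panel, such as a ban on two reviewers from one institution.

Let $Q=\{o_p:p\in P\}$ be the $n$ panels of $O$, with equal panels treated as separate objects. Regard each paper as a multiset of $k$ copies of its location. Let $D$ be the cost of a cheapest bijection between two multisets of size $k$. Composing bijections shows that $D$ satisfies the triangle inequality. Moreover, $D(p,a)=d(p,a)$ for a paper $p$ and a panel $a$. We extend $D$ linearly to distributions in its second argument, and write $e_a$ for the point mass at $a$.

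We offer one *ticket* for each panel $a$. The ticket is a distribution $Z_a$ over panels, and paper $p$ chooses it with probability $G_{pa}$. Its demand is $N_a=\sum_pG_{pa}$. If $N_a\le1$, the ticket yields $a$ with certainty. Otherwise it yields $a$ with probability $1/N_a$, and the overflow is sent to other panels as cheaply as possible.

Formally, a *plan* for $N$ is a nonnegative $Q\times Q$ matrix $T$ with row sums $N_a$ and column sums $1$. Its cost is $\sum_{a,b}T_{ab}D(a,b)$, and $W(N)$ is the minimum cost of a plan.

**Lemma 5.1.** *There are row-stochastic matrices $G$ and $Z$ such that:*

1. *$G_{pa}>0$ only if $a$ minimizes $D(p,Z_a)$;*
2. *$Z_{aa}=1/\max\{1,N_a\}$ for all $a$, and $(N_aZ_{ab})_{a,b}$ is a cheapest plan for $N$.*

*Proof.* For fixed $Z$, the matrices $G$ satisfying condition 1 form a nonempty convex set.

For fixed $G$, the matrices $Z$ satisfying condition 2 form a convex set. To see that it is nonempty, take a cheapest plan $T$ of maximum trace. If $T_{aa}<\min\{1,N_a\}$, then $T_{ba}>0$ and $T_{ac}>0$ for some $b,c\ne a$. Moving a little mass from these entries to $T_{aa}$ and $T_{bc}$ increases the trace without increasing the cost. Hence $T_{aa}=\min\{1,N_a\}$ for all $a$. We may therefore take $Z_a=T_a/N_a$ when $N_a>1$, and $Z_a=e_a$ otherwise.

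Both correspondences have closed graphs, since $D(p,Z_a)$, $1/\max\{1,N_a\}$ and $W(N)$ are continuous. Kakutani's fixed-point theorem, applied to their product, gives the result. $\square$

**Theorem 5.1.** *For arbitrary loads and any assignment $O$, there is an envy-free lottery over permutations of the panels of $O$ with expected cost at most $(2+\sqrt2)\,\mathrm{cost}(O)$. It can be found in polynomial time. In particular, an envy-free lottery of expected cost at most $(2+\sqrt2)\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Take $G$ and $Z$ from Lemma 5.1, and let $X=GZ$. By condition 2, $X$ is doubly stochastic. The Birkhoff–von Neumann theorem implements it as a lottery over permutations. Row $X_p$ mixes the best tickets for $p$, and every other row is also a mixture of tickets. The lottery is therefore envy-free.

Call a panel $a$ *crowded* if $N_a>1$. Put $y_a=1-Z_{aa}<1$, and write
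$$Z_a=(1-y_a)e_a+y_aS_a,$$
where $S_a$ is the overflow distribution. For an uncrowded panel, $y_a=0$ and we set $S_a=e_a$. A crowded panel fills its own column of the plan, so it receives no overflow. Thus $S_a$ is supported on uncrowded panels, and is itself a mixture of tickets.

For a pair $(p,a)$ with $G_{pa}>0$, define
$$y=y_a,\qquad\alpha=D(p,a),\qquad\beta=D(p,S_a),\qquad t=D(a,S_a),\qquad c=\alpha+y(\beta-\alpha).$$
Here $c=D(p,Z_a)$, and $t\le\alpha+\beta$ by the triangle inequality. Since $S_a$ is a mixture of tickets, condition 1 gives $c\le\beta$. As $y<1$, it follows that $\alpha\le\beta$.

Write $\langle\cdot\rangle$ for the sum over such pairs with weights $G_{pa}$. The lottery has expected cost $\langle c\rangle$. Let $C_0=\mathrm{cost}(O)$.

Each paper $p$ could choose the ticket of $o_p$. Also, $N_a(1-y_a)=1$ whenever $y_a>0$. Hence
$$\langle c\rangle\le\sum_pD(p,Z_{o_p})\le C_0+\sum_ay_aD(a,S_a)=C_0+\langle y(1-y)t\rangle.\tag{5}$$
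Next, sending mass $G_{pa}$ from $a$ to $o_p$ is a plan for $N$, and $D(a,o_p)\le D(p,a)+D(p,o_p)$. By condition 2,
$$\langle yt\rangle=W(N)\le\langle\alpha\rangle+C_0.\tag{6}$$

Let $\lambda=\sqrt2$. Multiply (5) by $1+\lambda$, add (6), and rearrange:
$$\langle c\rangle\le(2+\lambda)C_0+\langle\varphi t+\alpha-\lambda c\rangle,\qquad\text{where }\varphi=\lambda y-(1+\lambda)y^2.$$
The positive part $\varphi^+$ of $\varphi$ satisfies
$$\varphi^+\le\lambda y\qquad\text{and}\qquad\varphi^+\le\frac{\lambda^2}{4(1+\lambda)}=\frac{\lambda-1}2.$$
Using $t\le2\alpha+(\beta-\alpha)$ and $\beta\ge\alpha$, we obtain
$$\varphi t+\alpha-\lambda c\le(2\varphi^++1-\lambda)\,\alpha+(\varphi^+-\lambda y)(\beta-\alpha)\le0.$$
Thus $\langle c\rangle\le(2+\sqrt2)C_0$.

The fixed point is needed only for the analysis. To compute a lottery, minimize $\sum_pD(p,X_p)$ over doubly stochastic $X$, subject to $D(p,X_p)\le D(p,X_q)$ for all $p,q$. This is a linear program of polynomial size, and we have just bounded its optimum. A Birkhoff–von Neumann decomposition of its solution gives the lottery. A cheapest $O$ is found by minimum-cost flow. $\square$

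The constant is close to optimal. The proofs of the next two statements are in Appendix A.

**Proposition 5.1.** *For every $k\ge1$ and $\delta>0$, there is an instance on a line, with unit loads and $\mathrm{OPT}>0$, in which every envy-free lottery costs at least $(3-\delta)\,\mathrm{OPT}$ in expectation. In the same instance, every assignment that is EF1 in distance costs at least $(3-2/k-\delta)\,\mathrm{OPT}$.*

Theorem 5.1 says nothing about envy after the lottery is drawn. We can bound that envy as well, if we allow panels to be broken up.

**Corollary 5.1.** *For arbitrary loads, one can sample in polynomial time from an envy-free lottery of expected cost at most $(2+\sqrt2)\,\mathrm{OPT}$ with the following property. For each $\varepsilon\in(0,1]$, with probability at least $1-1/n$, all papers $p,q$ satisfy*
$$d(p,A_p)\le(1+\varepsilon)\,d(p,A_q)+\frac{9\ln(2n^3)}{\varepsilon}.$$

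## 6. Conclusion

With metric affinities and unit loads, optimizing orders achieves a worst-case cost ratio of exactly $k$. Replacing the last rounds by an anchored matching gives ratio $O(1/\varepsilon)$, while relaxing EF1 in distance by a factor $1+\varepsilon$. For arbitrary loads, a lottery removes all expected envy at ratio at most $2+\sqrt2$.

Two gaps remain. For exact EF1 in distance with unit loads, our bounds on the price are $3-2/k$ and $k$, and they agree only for $k\le2$. For envy-free lotteries, they are $3$ and $2+\sqrt2$. It would also be useful to accommodate conflicts of interest, and to extend Anchored Matching to reviewers who take several papers.

## References

Anari, N., Charikar, M., & Ramakrishnan, P. (2023). Distortion in metric matching with ordinal preferences. *EC*. arXiv:2305.12119.

Anshelevich, E., & Zhu, W. (2021). Ordinal approximation for social choice, matching, and facility location problems given candidate positions. *ACM Transactions on Economics and Computation*, 9(2).

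Bei, X., Lu, X., Manurangsi, P., & Suksompong, W. (2021). The price of fairness for indivisible goods. *Theory of Computing Systems*, 65.

Bogomolnaia, A., & Moulin, H. (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, 100(2).

Brustle, J., Dippel, J., Narayan, V. V., Suzuki, M., & Vetta, A. (2020). One dollar each eliminates envy. *EC*.

Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S. K. S., Hansen, K. A., & Tan, Z. (2016). Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. *WINE*. arXiv:1602.08023.

Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., & Kyropoulou, M. (2012). The efficiency of fair division. *Theory of Computing Systems*, 50(4).

Celine, K. F., Suksompong, W., & Yuen, S. M. (2025). Comparing the fairness of recursively balanced picking sequences. arXiv:2512.17604.

Charikar, M., Haqi, A., Hastings, J., Huang, Y., & Ramakrishnan, P. (2026). Sublinear metric distortion for matching. arXiv:2611.05777.

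Charlin, L., & Zemel, R. (2013). The Toronto paper matching system: An automated paper-reviewer assignment system. *ICML Workshop on Peer Reviewing and Publishing Models*.

Gandhi, R., Khuller, S., Parthasarathy, S., & Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53(3).

Hastings, J., & Ramakrishnan, P. (2025). Fair metric distortion for matching with preferences. arXiv:2510.05460.

Horn, W. A. (1973). Minimizing average flow time with parallel machines. *Operations Research*, 21(3).

Hylland, A., & Zeckhauser, R. (1979). The efficient allocation of individuals to positions. *Journal of Political Economy*, 87(2).

Jecmen, S., Zhang, H., Liu, R., Shah, N. B., Conitzer, V., & Fang, F. (2020). Mitigating manipulation in peer review via randomized reviewer assignments. *NeurIPS*.

Kobren, A., Saha, B., & McCallum, A. (2019). Paper matching with local fairness constraints. *KDD*.

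Lian, J. W., Mattei, N., Noble, R., & Walsh, T. (2018). The conference paper assignment problem: Using order weighted averages to assign indivisible goods. *AAAI*.

Payan, J., & Zick, Y. (2022). I will have order! Optimizing orders for fair reviewer assignment. *IJCAI*. Extended version: arXiv:2108.02126.

Shoshan, H., Hazon, N., & Segal-Halevi, E. (2023). Efficient nearly-fair division with capacity constraints. *AAMAS*.

Stelmakh, I., Shah, N. B., & Singh, A. (2019). PeerReview4All: Fair and accurate reviewer assignment in peer review. *ALT*.

Sun, A., Chen, B., & Doan, X. V. (2021). Connections between fairness criteria and efficiency for allocating indivisible chores. *AAMAS*.

## Appendix A. Missing Proofs

*Proof of Proposition 5.1.* Fix $\eta\in(0,1)$ and $n\ge k+2$. Place $k$ reviewers at $0$ and a paper $p$ at $1$. Place the other $n-1$ papers, together with $(n-1)k$ reviewers, at $2-\eta$.

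Let $a_q$ be the number of reviewers at $0$ assigned to paper $q$. Every reviewer is used, so $\sum_qa_q=k$. The cost of the assignment is
$$a_p+(k-a_p)(1-\eta)+(k-a_p)(2-\eta)=a_p+(k-a_p)(3-2\eta).$$
This decreases in $a_p$, so $\mathrm{OPT}=k$.

Paper $p$ strictly prefers the reviewers at $2-\eta$. An envy-free lottery must therefore have $\mathbb E\,a_p\le\mathbb E\,a_q$ for all $q$, which gives $\mathbb E\,a_p\le k/n$. Its expected cost is at least $k(1-1/n)(3-2\eta)$.

In any single assignment, some $q\ne p$ has $a_q=0$. EF1 in distance then forces $a_p\le1$, so the cost is at least $1+(k-1)(3-2\eta)$. Taking $\eta$ small and $n$ large proves both claims. $\square$

*Proof of Corollary 5.1.* We use the following theorem of Gandhi et al. (2006). Values $x_e\in[0,1]$ on the edges of a bipartite graph can be rounded in polynomial time to random $Y_e\in\{0,1\}$ such that:

- $\mathbb E\,Y_e=x_e$ for every edge;
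- the degree of each vertex is the floor or the ceiling of its fractional degree;
- for every set $E$ of edges at one vertex and each $b\in\{0,1\}$, we have $\Pr[Y_e=b\text{ for all }e\in E]\le\prod_{e\in E}\Pr[Y_e=b]$.

Apply it to the paper–reviewer marginals of the lottery in Theorem 5.1, with $O$ a cheapest assignment. The fractional degrees are $k$ for papers and the loads under $O$ for reviewers. These are integers, so every outcome is an assignment. The marginals are unchanged, so envy-freeness and the expected cost are preserved.

Fix $p$ and $q$, and put $H=d(p,A_q)$ and $m_{pq}=\mathbb E\,H$. Since $d\le1$, the third property gives
$$\mathbb E\,e^{\pm\theta H}\le\exp\big((e^{\pm\theta}-1)\,m_{pq}\big)\qquad\text{for }\theta>0.$$
Indeed, $e^{\theta H}$ is a multilinear polynomial in the $Y_{qr}$ with nonnegative coefficients, and $e^{-\theta H}$ is one in the $1-Y_{qr}$. Their expectations are thus at most those for independent variables.

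Take $\theta=\varepsilon/3$ and $L=\ln(2n^3)$. Using $e^{\pm\theta}-1\le\pm\theta+\theta^2$ and Markov's inequality,
$$\Pr\big[\,|H-m_{pq}|>\theta m_{pq}+L/\theta\,\big]\le2e^{-L}=n^{-3}.$$
With probability at least $1-1/n$, none of these $n^2$ events occurs. Since $m_{pp}\le m_{pq}$, we then have
$$d(p,A_p)\le\frac{1+\theta}{1-\theta}\Big(d(p,A_q)+\frac L\theta\Big)+\frac L\theta\le(1+\varepsilon)\,d(p,A_q)+\frac{9L}\varepsilon.\qquad\square$$
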